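# A short proof of pseudopolynomial solvability for distributionally robust flow time scheduling with independent jobs and integer means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider total flow time scheduling on identical parallel machines, where the objective is the expected value plus an $\ell_p$ regularization term. Novak, Gnatowski and Sucha showed that, for independent jobs with integer data and a fixed integer $p\ge 1$, the problem admits a pseudopolynomial algorithm. Their proof relies on the theory of non-linear bipartite matching. We give a proof consisting of one elementary inequality and one loop of ordinary assignment problems. The inequality shows that, when the means are integers, the regularizer can be linearized along a chord between consecutive integers with no loss of optimality. The number of exact arithmetic operations is polynomial in the number of jobs and the largest mean, for arbitrary variances. The bit complexity is pseudopolynomial if, in addition, the regularization weight is rational and the $p$-th powers of the standard deviations are integers.

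*Keywords:* scheduling, distributionally robust optimization, total flow time, assignment problem, computational complexity

## 1. Introduction

When processing times are random, a schedule is judged by both its average cost and its variability. Measuring variability by a norm couples all the jobs, so the sorting rule for the deterministic problem no longer applies. The $p$-th power of an $\ell_p$ norm, on the other hand, is a sum over independent jobs. This paper shows that the norm can be traded for its $p$-th power, with a weight taken from a short explicit list of integers.

### 1.1. Problem statement

There are $n$ jobs and $m$ identical machines. Following [5, 10], a schedule is encoded by a vector $\boldsymbol\pi$, where $\pi_j$ is the position of job $j$ counted from the end of its machine. The feasible set $\boldsymbol\Pi$ consists of all rearrangements of

$$(l_1,\dots,l_n),\qquad l_i=\lceil i/m\rceil .$$

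For processing times $\tilde{\boldsymbol p}$, the total flow time equals $\boldsymbol\pi^\intercal\tilde{\boldsymbol p}$.

### 1.2. Distributionally robust solution

Given estimated means $\hat{\boldsymbol\mu}\ge\mathbf 0$, an estimated covariance matrix $\hat{\boldsymbol\Sigma}$ and a weight $\gamma_1\ge0$, the problem of [10] is

$$\text{DR-PTFT}(\ell_p)\equiv\min_{\boldsymbol\pi\in\boldsymbol\Pi}F(\boldsymbol\pi),\qquad F=A+R, \tag{1.1}$$

where

$$A(\boldsymbol\pi)=\hat{\boldsymbol\mu}^\intercal\boldsymbol\pi,\qquad R(\boldsymbol\pi)=\gamma_1\big\|\hat{\boldsymbol\Sigma}^{1/2}\boldsymbol\pi\big\|_p .$$

The case $p=2$ is the deterministic form of the moment-based distributionally robust model of Chang et al. [5]. For independent jobs, $\hat{\boldsymbol\Sigma}=\operatorname{diag}(\hat\sigma_1^2,\dots,\hat\sigma_n^2)$ with $\hat\sigma_j\ge0$.

The main theorem of Novak et al. [10, Proposition 1] concerns independent jobs, a fixed integer $p\geq1$, and integer $\hat{\boldsymbol\mu}$ and $\hat{\boldsymbol\Sigma}$. It states that (1.1) has an algorithm that is pseudopolynomial in

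$$N=\max_j\{\hat\mu_j\lambda,\ (\hat\sigma_j\lambda)^p\},\qquad \lambda=\min\{\hat{\boldsymbol\mu}^\intercal\mathbf 1,\ \mathbf 1^\intercal\hat{\boldsymbol\Sigma}\mathbf 1\}. \tag{1.2}$$

### 1.3. Contributions and paper organization

The contributions are the following.

1. We prove this theorem from a single inequality and the Hungarian algorithm. The proof counts exact arithmetic operations and needs only the means to be integers (Sections 3.1 and 3.2).
2. We bound the bit complexity when $\gamma_1$ is rational and the numbers $\hat\sigma_j^p$ are integers. The reduction in [10] also needs these numbers to be integers (Section 3.3).
3. We give a direct proof of the $\ell_1$ results of [10] for dependent jobs, under their copositivity assumption (Section 3.4).

Section 2 compares the proof with earlier arguments, and Section 4 concludes.

*Notation and model.* Vectors and matrices are bold, and $\mathbf 1$ is the all-ones vector. An *arithmetic operation* is an exact addition, subtraction, multiplication, division, comparison, or root of fixed degree. Our algorithm also rounds one number down, which is inessential (Remark 1).

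The only algorithmic result we cite is the Hungarian algorithm [4]. It finds a minimum-cost perfect matching in $K_{n,n}$ with real edge costs in $\mathcal O(n^3)$ arithmetic operations, and in polynomial bit time when the costs are integers.

## 2. Related work

### 2.1. Proofs through the projected polytope

The proof in [10] encodes (1.1) as convex maximization over perfect matchings with two integer weights. It then applies a theorem of Berstein and Onn [2], which carries the difficulty. That theorem is proved by testing each point of a grid with a linear program, constructing the projection of the Birkhoff polytope, and recovering a matching from the fiber over a vertex. Onn and Rozenblit [11] obtain the vertices of such projections from a linear optimization oracle, using zonotopes.

In two dimensions, the relevant vertices can also be traced by parametric optimization [6]. This is the classical approach to mean-risk problems; see Ishii et al. [7] and Nikolova et al. [9]. It requires a proof that some vertex is optimal, an enumeration procedure with its own correctness proof, and a count of the vertices. It too yields a bound in terms of the means alone, so our contribution is the proof rather than the order of the bound.

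### 2.2. Proofs through tangents

The closest earlier argument, and the simplest we know of, is that of Bertsimas and Sim [3]. A continuous version for $p=2$ appears in [1]. Put $B(\boldsymbol\pi)=\sum_j\hat\sigma_j^p\pi_j^p$, and let $b>0$ be the value of $B$ at an optimum. The concave function $B^{1/p}$ lies below its tangent at $b$, so every minimizer of

$$A+\tfrac{\gamma_1}{p}\,b^{1/p-1}B$$

is optimal. One then tries every possible $b$.

The tangent inequality is immediate, but three further steps separate it from the theorem.

- The possible values of $b$ must be listed, which uses integrality of $\hat\sigma_j^p$. For odd $p$, this does not follow from integrality of the variances.
- At $b=0$ the tangent is vertical for $p>1$, so this value is a separate case.
- The slopes are generally irrational. In the bit model, one needs either an error analysis or an assignment algorithm working with algebraic numbers.

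We keep the idea of enumerating linearizations, but use chords in place of tangents, and all three steps disappear. Piecewise-linear replacement of a concave cost is a standard approximation device; see, e.g., [8]. The observation here is that chords of unit width are *exact* when the other term of the objective is integer-valued. We have not seen this observation, Lemma 1 below, in earlier work.

## 3. Solving methods for $\ell_p$ norm formulations

Section 3.1 proves the inequality, and Section 3.2 derives the theorem from it. Section 3.3 treats bit complexity, and Section 3.4 treats dependent jobs for $p=1$.

### 3.1. Exact linearization by a chord

**Lemma 1.** *Let $p\ge1$, $k\ge0$ and $r\in[k,k+1]$, and put $s=(k+1)^p-k^p$. For every real $x\ge0$ and every integer $d$,*

$$x+d>r\quad\Longrightarrow\quad x^p+sd>r^p .$$

*Proof.* The function $\varphi(t)=t^p-st$ is convex on $[0,\infty)$, and $\varphi(k)=\varphi(k+1)$. Hence $\varphi\le\varphi(k)$ on $[k,k+1]$, and $\varphi\ge\varphi(k)$ outside this interval.

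If $x\notin(k,k+1)$, then $\varphi(x)\ge\varphi(r)$, so $x^p-r^p\ge s(x-r)>-sd$.

If $x\in(k,k+1)$, then $d>r-x>-1$. Either $d=0$ and $x>r$, which gives the claim, or $d\ge1$ and $x^p+sd>k^p+s=(k+1)^p\ge r^p$. □

### 3.2. Complexity of the $\ell_p$ formulation with independent jobs

For independent jobs and $s\ge0$, define

$$G_s(\boldsymbol\pi)=sA(\boldsymbol\pi)+R(\boldsymbol\pi)^p=\sum_{j=1}^n\big(s\hat\mu_j\pi_j+(\gamma_1\hat\sigma_j\pi_j)^p\big). \tag{3.1}$$

Minimizing $G_s$ over $\boldsymbol\Pi$ is an ordinary assignment problem, in which placing job $j$ in slot $i$ costs $s\hat\mu_jl_i+(\gamma_1\hat\sigma_jl_i)^p$.

> **Algorithm 1.**
>
> 1. Find a minimizer $\bar{\boldsymbol\pi}$ of $G_0=R^p$, and set $k_0=\lfloor R(\bar{\boldsymbol\pi})\rfloor$.
> 2. For $k=k_0,\,k_0+1,\dots,k_0+A(\bar{\boldsymbol\pi})$, find any minimizer of $G_s$ with $s=(k+1)^p-k^p$.
> 3. Among the schedules found in step 2, return one with the smallest $F$.

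**Proposition 1.** *Fix an integer $p\ge1$. Let $\hat{\boldsymbol\mu}$ be a non-negative integer vector, let $\hat{\boldsymbol\Sigma}=\operatorname{diag}(\hat\sigma_1^2,\dots,\hat\sigma_n^2)$ with real $\hat\sigma_j\geq 0$, and let $\gamma_1\ge0$. Algorithm 1 solves DR-PTFT($\ell_p$) using at most*

$$T=2+\lceil n/m\rceil\,\hat{\boldsymbol\mu}^\intercal\mathbf 1$$

*assignment problems and $\mathcal O(n^3T)$ arithmetic operations. In particular, for integer $\hat{\boldsymbol\Sigma}$, the problem is solvable in a number of arithmetic operations polynomial in $n$ and the quantity $N$ of (1.2).*

*Proof.* Let $\boldsymbol\pi^\star$ be optimal and put $r=R(\boldsymbol\pi^\star)$. Since $\bar{\boldsymbol\pi}$ minimizes $R$ and $A\ge0$,

$$R(\bar{\boldsymbol\pi})\le r\le F(\boldsymbol\pi^\star)\le F(\bar{\boldsymbol\pi})=R(\bar{\boldsymbol\pi})+A(\bar{\boldsymbol\pi}).$$

Thus $r\in[k,k+1]$ for some $k$ visited in step 2. Let $s$ be the corresponding multiplier.

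Take any non-optimal $\boldsymbol\pi$, and put $x=R(\boldsymbol\pi)$ and $d=A(\boldsymbol\pi)-A(\boldsymbol\pi^\star)$. Then $d$ is an integer and $x+d>r$. Lemma 1 gives

$$G_s(\boldsymbol\pi)-G_s(\boldsymbol\pi^\star)=x^p+sd-r^p>0 .$$

Therefore every minimizer of $G_s$ is optimal, and so is the returned schedule.

The algorithm solves $A(\bar{\boldsymbol\pi})+2\le T$ assignment problems, each in $\mathcal O(n^3)$ operations. If $\lambda\ge1$, then $\hat\mu_j\le N$ for all $j$, so $T\le2+n^2N$. For integer data, the only other possibility is $\lambda=0$. Then $A$ or $R$ vanishes identically, and one assignment problem suffices. □

**Example 1.** Take the instance from [10] with $m=2$, $p=2$, $\gamma_1=1$, $\hat{\boldsymbol\mu}=(5,3,3,1,2)$ and $\hat{\boldsymbol\Sigma}=\operatorname{diag}(1,2,1,4,3)$. Step 1 gives $R(\bar{\boldsymbol\pi})=\sqrt{28}$, so the loop starts at $k=5$. The optimum $\boldsymbol\pi^\star=(1,1,2,3,2)$ has $A=21$ and $R=\sqrt{55}\in[7,8]$. It minimizes $G_s$ for $s=8^2-7^2=15$, with value $370$.

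**Remark 1.** *The proof uses only that $0\le k_0\le R(\bar{\boldsymbol\pi})\le k_0+1$. In exact arithmetic one may therefore take $k_0=R(\bar{\boldsymbol\pi})$. Rounding serves only to make the multipliers integers.*

### 3.3. Bit complexity

The algorithm of [2] accesses the objective through a comparison oracle. We now check that no oracle is needed for ours.

**Corollary.** *In the setting of Proposition 1, let $\gamma_1$ be rational and let all $\hat\sigma_j^p$ be integers. Then Algorithm 1 runs on a Turing machine in time polynomial in $\max_j\hat\mu_j$ and the binary length of the input.*

*Proof.* Write $\gamma_1=u/v$ with integers $u\ge0$ and $v\ge1$. Since $R(\bar{\boldsymbol\pi})^p$ is rational, bisection finds $k_0$. After multiplication by $v^p$, all assignment costs are integers of polynomial length.

Each comparison in step 3 asks for the sign of a number

$$z=a+X^{1/p}-Y^{1/p},$$

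where $a$ and $X,Y\ge0$ are integers of polynomial length. This is an algebraic integer of degree at most $p^2$, and its conjugates have modulus at most $H=1+|a|+X+Y$. If $z\ne0$, the product of its conjugates is a non-zero integer, so $|z|\ge H^{-p^2}$. Computing both roots by bisection to $\mathcal O(p^2\log (2H))$ bits therefore decides the comparison, including equality. □

As in Proposition 1, this gives a bound polynomial in $N$ and the input length when $\hat{\boldsymbol\Sigma}$ is integer.

**Remark 2.** *The corollary covers integer variances for every even $p$, and integer standard deviations for every $p$. For odd $p$ and a non-square variance, the number $\hat\sigma_j^p$ is irrational. The edge weights in [10] are then not integers, so the reduction given there does not apply. Proposition 1 still holds in this case, as a bound on arithmetic operations. We make no claim about bit complexity for it.*

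### 3.4. The $\ell_1$ formulation for dependent jobs

For $p=1$, all multipliers in Algorithm 1 equal $1$, because the objective is already linear. Linearity persists for the copositive matrices of [10]. The following statement combines Propositions 2 and 3 of that paper, and its proof avoids the conic duality used there.

**Proposition 2.** *Let $\boldsymbol S=\hat{\boldsymbol\Sigma}^{1/2}$ be given, and suppose that $\boldsymbol S\boldsymbol\pi\ge\mathbf 0$ for all $\boldsymbol\pi\in\boldsymbol\Pi$. Put $\boldsymbol h=\hat{\boldsymbol\mu}+\gamma_1\boldsymbol S\mathbf 1$. Let $\mathcal D$ be the set of distributions on $\mathbb R^n_+$ with mean at most $\boldsymbol h$. Then, for $p=1$ and all $\boldsymbol\pi\in\boldsymbol\Pi$,*

$$F(\boldsymbol\pi)=\boldsymbol h^\intercal\boldsymbol\pi=\max_{P\in\mathcal D}\mathbb E_P[\boldsymbol\pi^\intercal\tilde{\boldsymbol p}].$$

*The problem is solvable in $\mathcal O(n^2)$ arithmetic operations, and in $\mathcal O(n\log n)$ if $\boldsymbol S$ is diagonal.*

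*Proof.* We have $\|\boldsymbol S\boldsymbol\pi\|_1=\mathbf 1^\intercal\boldsymbol S\boldsymbol\pi$, and $\boldsymbol S$ is symmetric, which gives the first equality.

The average of the vectors in $\boldsymbol\Pi$ is a positive multiple of $\mathbf 1$. Hence $\boldsymbol S\mathbf 1\ge\mathbf 0$, and the point mass at $\boldsymbol h$ belongs to $\mathcal D$. It attains the maximum because $\boldsymbol\pi\ge\mathbf 0$.

Finally, by the rearrangement inequality, it is optimal to give slot $i$ to the job with the $i$-th largest $h_j$. It remains only to compute $\boldsymbol h$ and sort it. □

## 4. Conclusion

For independent jobs with integer means, the $\ell_p$-regularized problem reduces to a list of assignment problems with multipliers $(k+1)^p-k^p$. The bound on the length of the list does not depend on the variances or on $\gamma_1$. Correctness rests on Lemma 1 and needs no polyhedral argument or tie-breaking rule. Independence is used only in (3.1), to make each subproblem a linear assignment. The argument does not decide whether the problem is polynomially solvable for $p\ge2$ when the means are encoded in binary.
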